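# The Optimality of Shallow Neural Networks: Matching Every Continuous Approximator on the Variation Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we compare shallow neural networks with other approximation methods on their variation (Barron) ball, the closed convex hull of the neurons. We prove that if some continuous function approximator with $n$ parameters approximates this ball within $\epsilon$, then networks with $Cn$ neurons, whose weights depend continuously on the target, approximate it within $C\epsilon$. The constant $C$ is the same for every activation, dimension and norm, and no logarithm is lost. We further determine, up to absolute constants, the worst-case error of pruning a network to $n$ neurons. In every Banach space this error is controlled by the Bernstein widths and by the entropy numbers, so that shallow networks also match all discontinuous approximators that use $n$ bits.

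## 1 Introduction

A basic question about neural networks is whether another approximation method could do the same work with fewer parameters. DeVore, Howard and Micchelli [7] made this question precise by introducing continuous function approximators: methods whose parameters depend continuously on the target.

Blanchard and Bennouna [5] studied neural networks in this model. For Korobov functions, they obtained upper and lower bounds on the number of training parameters that agree up to a factor $(\log\frac1\epsilon)^{d-1}$. They asked whether networks can be proved exactly optimal, and whether they stay competitive against discontinuous approximators. Their argument computes two rates and compares them. Such a computation must be repeated for each class and norm, and its constants depend on the dimension.

We consider these questions on the variation ball, the standard class on which training the hidden layer breaks the curse of dimensionality. Barron [4] obtained the rate $n^{-1/2}$ on this class from Maurey's lemma [18]. Faster rates are known under smoothness assumptions on the activation [17, 20, 21]. These constructions select neurons by sampling or by discrepancy arguments, and do not provide continuous weights. The distinction matters: best approximation by networks is not continuous [12], and for deep networks discontinuity improves the rate [22].

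Few comparisons hold for arbitrary neurons. Carathéodory's theorem shows that $n+1$ neurons match any method based on $n$ *linear* measurements. In Hilbert spaces, Li and Siegel [15] bounded the $n$-term error by the entropy numbers of the ball. The extension to smooth Banach spaces [14] loses a power of $n$. Reis and Rothvoss [19] bounded this error by a sum of vector balancing constants over all larger scales. Maurey-type bounds for all bounded sets hold only in spaces of non-trivial type (see [11]), which excludes the uniform norm.

In this paper, we compare networks with their competitors directly, without computing any rate. Below, $C$ is an absolute constant.

- **Optimality among continuous approximators.** On the variation ball, any continuous approximator with $n$ parameters and error $\epsilon$ can be replaced by a network with $Cn$ neurons and error $C\epsilon$. All its weights are continuous functions of the same $n$ parameters (Theorem 4.1).
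- **The exact cost of pruning.** The worst-case error of pruning a network is equivalent, up to absolute constants in width and error, to an elementary quantity that we call the Radon width (Theorem 4.3).
- **Optimality among discontinuous approximators.** Networks with $Cn$ neurons match, within a factor $C$, any encoding of the ball with $n$ bits. They also match the Bernstein width, which is normally used for lower bounds (Theorem 4.3).

Table 1 summarizes the comparison. As an application, the architecture of [5] with trainable knots is optimal, without logarithms, for Korobov functions with an integrable mixed derivative (Corollary 4.5).

| Competitor with error $\epsilon$ | Norm | Neurons | Error | Continuous weights | Ref. |
|---|---|---|---|---|---|
| $n$ linear measurements | any | $n+1$ | $2\epsilon$ | no | Carathéodory |
| $n$ bits | Hilbert | $n$ | $C\epsilon$ | no | [15] |
| $n$ bits | any | $Cn$ | $C\epsilon$ | no | **This paper** |
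| $n$ continuous parameters | any | $n+1$ | $2\epsilon$ | no | **This paper** |
| $n$ continuous parameters | any | $Cn$ | $C\epsilon$ | yes | **This paper** |

*Table 1: Shallow networks against other approximators of the variation ball.*

Our proofs borrow three ideas from discrepancy theory: walking along directions of small curvature of a potential [13], forcing sparsity with a linear objective [9], and turning a failure of sparsity into a compression statement by duality [10]. The main new difficulties are to perform these steps continuously over an $n$-dimensional family of targets, and to keep their errors from accumulating.

Section 2 gives the definitions. Section 3 proves a compression theorem for continuous families of networks, and Section 4 derives the optimality results from it. Two topological lemmas are proved in the Appendix.

## 2 Preliminaries

Let $\mathcal X$ be a real Banach space, $\Theta\subset\mathbb R^p$ a compact convex set, and $g:\Theta\to\mathcal X$ a continuous map. We call $g(\theta)$ a *neuron* and put $R=\max_\theta\|g(\theta)\|$. Let $\Delta_m$ be the simplex of probability vectors in $\mathbb R^m$. A *network of width $m$* is a sum
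$$\sum_{s=1}^m\lambda_s\,g(\theta_s),\qquad \lambda\in\Delta_m,\ \theta_s\in\Theta .$$
The *variation ball* $\mathcal B$ is the closed convex hull of $g(\Theta)$. It is compact.

The main example is $g(u,w,b)(x)=u\,\sigma(w^\top x+b)$, with $|u|\le1$, bounded inner weights, and any continuous activation $\sigma$. The networks are then the usual one-hidden-layer networks whose outer weights have $\ell^1$ norm at most $1$. The norm of $\mathcal X$ may be the uniform norm, an $L^q$ norm, or any other norm for which $g$ is continuous. Parameter sets such as spheres are covered, because they are continuous images of cubes. A neuron may also be a mixture component or a whole deep subnetwork.

A *family of width $m$* on a space $T$ is a network $\mathcal N(t)$ whose parameters $\lambda(t),\theta_1(t),\dots,\theta_m(t)$ are all continuous in $t\in T$. A family can always be padded with neurons of weight zero.

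### 2.1 Function approximators

Let $K\subset\mathcal B$ be compact. A *continuous approximator* with $n$ parameters consists of a continuous map $a:K\to\mathbb R^n$ and a map $\mathcal M:\mathbb R^n\to\mathcal X$. Its error is $\sup_{f\in K}\|f-\mathcal M(a(f))\|$. We do not require $\mathcal M$ to be continuous, which only enlarges the set of competitors. We use five quantities.

- $E_n(K)$ is the infimum of the errors of continuous approximators with $n$ parameters.
- $S_m(K)$ is the infimum of $\sup_{f\in K}\|f-\mathcal N(f)\|$ over families $\mathcal N$ of width $m$ on $K$. This is the error of networks with continuous weights. Clearly $E_{(p+1)m}(K)\le S_m(K)$.
- $P_m$, the *pruning error*, is the least $\epsilon$ such that every network is within $\epsilon$ of a convex combination of at most $m$ of its own neurons. By compactness, every $f\in\mathcal B$ is within $P_m$ of a network of width $m$.
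- $e_n$, the *entropy number*, is the infimum of the radii $\epsilon$ for which $2^n$ balls cover $\mathcal B$. This is the best error of an arbitrary encoding with $n$ bits.
- $b_n$, the *Bernstein width* (for $\mathcal B=-\mathcal B$), is the supremum of the radii of centered balls of $(n+1)$-dimensional subspaces that lie in $\mathcal B$.

### 2.2 The Radon width

**Definition 2.1.** The *Radon width* of the neurons is
$$r_n=\sup_{\theta_1,\dots,\theta_{n+2}\in\Theta}\ \min\Big\{\Big\|\sum_{i=1}^{n+2}y_i\,g(\theta_i)\Big\|\ :\ \sum_iy_i=0,\ \sum_i|y_i|=1\Big\}.$$

In words, any $n+2$ neurons can be split into two groups whose convex hulls are within $2r_n$ of each other. The sequence $r_n$ is non-increasing. It is a lower bound for each type of approximator.

**Lemma 2.2.** For $n\ge1$ we have $r_n\le E_n(\mathcal B)$, $r_{2n}\le P_n$ and $r_{16n}\le4e_n$. If $\mathcal B=-\mathcal B$, then also $r_n\le b_n$.

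*Proof.* In each case we fix neurons $g_i$ and let $\varrho$ be the minimum in Definition 2.1 for them. Thus $\|\sum y_ig_i\|\ge\varrho\|y\|_1$ whenever $\sum y_i=0$.

Take $n+2$ neurons and an approximator with error $\epsilon$. By the topological Radon theorem [2], every continuous map $\Delta_{n+2}\to\mathbb R^n$ identifies two points $\lambda,\lambda'$ with disjoint supports. Applied to $\lambda\mapsto a(\sum\lambda_ig_i)$, this gives $2\varrho\le\|\sum(\lambda_i-\lambda_i')g_i\|\le2\epsilon$.

Take $2n$ neurons. The uniform vector in $\Delta_{2n}$ is at $\ell^1$ distance at least $1$ from every probability vector with at most $n$ non-zero entries. Hence $\varrho\le P_n$.

Take $16n$ neurons, arranged in $8n$ pairs, and consider averages of one neuron from each pair. By the Gilbert–Varshamov bound, there are at least $e^n>2^n$ choices any two of which differ in at least a quarter of the pairs. The corresponding averages are $\varrho/2$-separated, so $\varrho\le4e_n$.

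Finally, take $n+2$ neurons with $\varrho>0$. Their zero-sum combinations form a space of dimension $n+1$. Its ball of radius $\varrho$ lies in $\mathcal B$ when $\mathcal B=-\mathcal B$. ∎

### 2.3 Two classical results

A class $\mathcal H$ of functions *$\gamma$-shatters* a finite set $J$ if there are levels $(l_i)_{i\in J}$ with the following property: for each $J'\subset J$, some $h\in\mathcal H$ satisfies $h(i)\ge l_i+\gamma$ on $J'$ and $h(i)\le l_i-\gamma$ on $J\setminus J'$. Let $\mathrm{vc}(\mathcal H,\gamma)$ be the largest size of such a set.

**Theorem 2.3 (Mendelson and Vershynin [16]).** There are absolute constants $c_0,K_0>0$ such that the following holds. For a class $\mathcal H$ bounded by $1$, a probability measure $\mu$ and $0<\tau<1$, the class has a $\tau$-net in $L^2(\mu)$ of size at most $(2/\tau)^{K_0\,\mathrm{vc}(\mathcal H,c_0\tau)}$.

**Theorem 2.4 (Bárány, Shlosman and Szűcs [3]).** For $1\le j<q$, the space of $j$-tuples of points of $\Delta_q$ with pairwise disjoint supports is $(q-j-1)$-connected.

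## 3 The Compression of Shallow Neural Networks

In this section and in the Appendix, we fix $n\ge1$ and $r>r_n$. The space $T$ is either $[0,1]^n$ or a single point. For neurons $g_1,\dots,g_N$ we write $G\rho=\sum_i\rho_ig_i$. Our main technical result compresses an $n$-dimensional family of networks to a width that does not depend on $N$.

**Theorem 3.1.** There is an absolute constant $C$ such that, for all neurons $g_1,\dots,g_N$ and every continuous $\rho:T\to\Delta_N$, some family $\mathcal N$ of width $Cn$ satisfies
$$\|G\rho(t)-\mathcal N(t)\|\le Cr\qquad\text{for all }t\in T.$$
If $T$ is a point, $\mathcal N$ uses only neurons among $g_1,\dots,g_N$.

The proof has two steps, each of which costs $O(r)$. The first moves half of the mass of a network onto $O(n)$ neurons. The second removes a fixed fraction of the neurons. Repeating the second step alone would cost $r\log N$. Combining the two gives a geometric series.

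### 3.1 Continuous selections

A concave function on a polytope attains its minimum at a vertex. The next lemma is a version with parameters, in which concavity is needed in only $n+3$ directions. We write $F^\circ$ for the relative interior of a face $F$.

**Lemma 3.2.** Let $Q$ be a polytope, $\ell\ge0$, and $\Psi:T\times Q\to\mathbb R$ continuous. Suppose that, for every face $F$ of dimension greater than $\ell$:

1. the first and second derivatives of $\Psi$ along $F$ exist and are continuous on $T\times F^\circ$;
2. the Hessian along $F$ has at least $n+3$ negative eigenvalues at every point of $T\times F^\circ$.

Then for every continuous $c:T\to Q$ and every $\zeta>0$, there is a continuous $c'$ with values in the faces of dimension at most $\ell$ such that $\Psi(t,c'(t))\le\Psi(t,c(t))+\zeta$ for all $t$.

*Proof.* See Appendix A.1. ∎

A family may use few neurons at each $t$ and many in total. The following lemma fits such a family into a small architecture.

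**Lemma 3.3.** Let $\mathcal N$ be a family of width $N$ and $0<\zeta\le1/(4N)$. Suppose that for each $t$ at most $m$ of the weights $\lambda_i(t)$ exceed $\zeta$. Then some family of width $m+n$ is uniformly within $4N\zeta R$ of $\mathcal N$. If $T$ is a point, it uses only neurons of $\mathcal N$.

*Proof.* See Appendix A.2. ∎

### 3.2 Concentrating half of the mass

**Proposition 3.4.** There are absolute constants $C_1,C_2$ with the following property. For every continuous $\rho:T\to\Delta_N$ there are continuous $\nu,\rho':T\to\Delta_N$ such that each $\nu(t)$ has at most $C_2n$ non-zero entries and
$$\big\|G\rho(t)-\tfrac12G\nu(t)-\tfrac12G\rho'(t)\big\|\le C_1r .$$

*Proof.* Put $\gamma=c_0/32$ and $C_1=1/\gamma$. For $x\in\Delta_N$ define
$$V_t(x)=\min_{z\in\Delta_N}\Big\{\tfrac12\|x-z\|_1+\frac{\|Gz-G\rho(t)\|}{C_1r}\Big\}.\tag{1}$$
This function is continuous in $(t,x)$. In $x$, it is convex and $\frac12$-Lipschitz for the $\ell^1$ norm.

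For an integer $k\ge2$, let $\varphi_t(i_1,\dots,i_k)$ be the value of $V_t$ at the empirical distribution of $i_1,\dots,i_k$. Define the polynomial
$$\Phi(t,x)=\sum_{i_1,\dots,i_k}\varphi_t(i_1,\dots,i_k)\,x_{i_1}\cdots x_{i_k}.$$
It is the expectation of $\varphi_t$ over $k$ independent samples from $x$. By Jensen's inequality, $V_t(x)\le\Phi(t,x)$.

*Step 1: $\Phi(t,\rho(t))\le1/8$ for some $k=O(n)$.* Let $\mathcal H$ be the class of functions $i\mapsto\min(\psi(g_i),1)$, where $\psi$ is affine, has Lipschitz constant at most $1/(C_1r)$, and is non-negative at every $g_i$. We claim that
$$V_t(x)\le\sup_{h\in\mathcal H}\langle h,x-\rho(t)\rangle.\tag{2}$$

Write $\frac12\|x-z\|_1$ as the maximum of $\langle v,x-z\rangle$ over $v\in[0,1]^N$. Write the second term of (1) as a maximum over linear functionals $\phi$ of norm at most $1/(C_1r)$. By the minimax theorem, there are $v$ and $\phi$ with
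$$V_t(x)=\langle v,x\rangle-\psi(G\rho(t)),\qquad \psi:=\phi-\min_i\big(\phi(g_i)-v_i\big).$$
Since $\psi(g_i)\ge v_i\ge0$, the function $h(i)=\min(\psi(g_i),1)$ belongs to $\mathcal H$. It satisfies $v_i\le h(i)\le\psi(g_i)$, which proves (2).

Suppose that $\mathcal H$ $\gamma$-shatters a set $J$ of $n+2$ indices. The levels are then below $1$, so the untruncated functions $\psi$ also shatter $J$. Choose a zero-sum vector $y$ on $J$ with $\|y\|_1=1$ and $\|Gy\|<r$. Take $\psi$ above the levels where $y_i>0$ and below them elsewhere, and take $\psi'$ with the opposite pattern. Then
$$2\gamma\le\sum_{i\in J}y_i\,(\psi-\psi')(g_i)\le\frac{2\|Gy\|}{C_1r}<2\gamma,$$
which is absurd. Hence $\mathrm{vc}(\mathcal H,\gamma)\le n+1$.

Now apply symmetrization to (2), then Theorem 2.3 with $\tau=1/32$ and the empirical measure, and finally the maximal inequality for finitely many Rademacher sums. We obtain
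$$\Phi(t,\rho(t))\le\frac1{16}+2\sqrt{\frac{2K_0(n+1)\log64}{k}}.$$
This is at most $1/8$ when $k$ is a large absolute multiple of $n$. We fix such a $k$.

*Step 2: the Hessian of $\Phi$.* Fix $(t,x)$ and let $i_2,\dots,i_k$ be independent with law $x$. Put
$$q_{ij}=\mathbb E\,\varphi_t(i,j,i_3,\dots,i_k),\qquad \bar q_i=\sum_jx_jq_{ij},\qquad\bar q=\sum_ix_i\bar q_i .$$
On zero-sum vectors, the Hessian form of $\Phi$ agrees with that of the symmetric matrix
$$H_{ij}=k(k-1)\,(q_{ij}-\bar q_i-\bar q_j+\bar q).$$

Fix $i$, and let $D=\varphi_t(i,i_2,\dots,i_k)-\sum_lx_l\,\varphi_t(l,i_2,\dots,i_k)$. Changing one sample changes $\varphi_t$ by at most $1/k$, so $|D|\le1/k$. For each $s=2,\dots,k$,
$$\mathbb E[D\mid i_s=j]-\mathbb ED=\frac{H_{ij}}{k(k-1)}.$$
These $k-1$ random variables are the projections of $D$ onto mutually orthogonal subspaces. Bessel's inequality therefore gives
$$\sum_jx_jH_{ij}^2\le k\qquad\text{for every }i.\tag{3}$$

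*Step 3: a concave penalty.* Let $\delta=1/(4096k)$. Take a continuous $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,\delta]$ and to $0$ on $[4\delta,1]$. Define $\pi$ by $\pi(0)=\pi'(0)=0$ and $\pi''(u)=2\sqrt{k/u}\,\chi(u)$. Then $0\le\pi'\le8\sqrt{k\delta}=1/8$, so $0\le\sum_i\pi(x_i)\le1/8$ on $\Delta_N$. Put
$$\Psi(t,x)=\Phi(t,x)-\sum_i\pi(x_i),\qquad\ell=4096k+2n+5 .$$

Let $x$ lie in the relative interior of a face of dimension greater than $\ell$. The set $I=\{i:0<x_i\le\delta\}$ has at least $2n+6$ elements. For $i\in I$ let $\kappa_i=\pi''(x_i)=2\sqrt{k/x_i}$. By the symmetry of $H$ and (3),
$$\sum_{i,j\in I}\frac{H_{ij}^2}{\kappa_i\kappa_j}=\frac1{4k}\sum_{i,j\in I}H_{ij}^2\sqrt{x_ix_j}\le\frac1{4k}\sum_{i,j\in I}H_{ij}^2x_j\le\frac{|I|}4 .$$
So the matrix $(H_{ij}/\sqrt{\kappa_i\kappa_j})_{i,j\in I}$ has at most $|I|/4$ eigenvalues that are at least $1$. Hence $H-\mathrm{diag}(\kappa)$ is negative definite on a subspace of $\mathbb R^I$ of dimension at least $3|I|/4$. Intersecting with the zero-sum vectors shows that the Hessian of $\Psi$ along the face has at least $3|I|/4-1\ge n+3$ negative eigenvalues.

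We apply Lemma 3.2 to $c=\rho$ with $\zeta=1/16$. It gives a continuous $x(t)$ with at most $\ell+1=O(n)$ non-zero entries and
$$V_t(x(t))\le\Phi(t,x(t))\le\tfrac18+\tfrac18+\tfrac1{16}<\tfrac12 .$$

*Step 4: splitting the mass.* With $x=x(t)$, the expression in braces in (1) is continuous in $t$ and convex in $z$. A partition of unity therefore gives a continuous $z(t)$ at which it is less than $1/2$. The coordinatewise minimum $\mu=\min(x,z)$ has mass $1-\frac12\|x-z\|_1>\frac12$. Put $\nu=\mu/\|\mu\|_1$. Then $\nu\le2z$, so $\rho'=2z-\nu$ lies in $\Delta_N$. Finally, $\frac12G\nu+\frac12G\rho'=Gz$ is within $C_1r$ of $G\rho$. ∎

### 3.3 Removing a fraction of the neurons

**Proposition 3.5.** Every family of width $m\ge1400n$ is uniformly within $3r$ of a family of width at most $0.996m$. If $T$ is a point, no new neuron is used.

*Proof.* Write the family as $\sum_s\lambda_s(t)g_s(t)$. We will minimize the error plus a linear cost on the weights. We first identify the costs that could fail to produce zeros.

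*Step 1: few sign patterns are bad.* Let $\Sigma$ be the set of $b\in\{-1,0,1\}^m$ with at most $m/100$ zeros. Call $b\in\Sigma$ *bad at $t$* if
$$\langle b,y\rangle\le\frac1r\Big\|\sum_sy_sg_s(t)\Big\|\quad\text{for every zero-sum }y\text{ with }\operatorname{supp}y\subset\operatorname{supp}b.\tag{4}$$

Fix a support and a subset $J$ of it with $n+2$ elements. Some zero-sum $y$ on $J$ has $\|y\|_1=1$ and $\|\sum y_sg_s(t)\|<r$. No bad $b$ with this support can agree with the signs of $y$ on $\operatorname{supp} y$. Thus the bad vectors with a given support have VC dimension at most $n+1\le m/100$. Counting supports and using the Sauer–Shelah lemma, the number of vectors that are bad at $t$ is at most
$$\Big(\sum_{j\le m/100}\binom mj\Big)^2\le(100e)^{m/50}\le e^{m/8}.$$

*Step 2: a continuous cost far from the bad patterns.* The set $T_b$ of those $t$ at which $b$ is bad is closed. Put $w_b(t)=\exp(-L\operatorname{dist}(t,T_b))$, where the distance to the empty set is $1$. The open sets $\{t:\sum_{b\in\Sigma}w_b(t)<2e^{m/8}\}$ increase with $L$ and cover $T$. We fix $L$ for which this set is all of $T$. For $c\in[-1,1]^m$ define
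$$\Psi(t,c)=\log\sum_{b\in\Sigma}w_b(t)\,e^{\langle b,c\rangle/2}-\frac{\|c\|_2^2}4 .$$

Consider a face of the cube with $j$ free coordinates. The Hessian along it is $\frac14(\Gamma-2\,\mathrm{Id})$, where $\Gamma$ is the covariance matrix of a random vector in $\{-1,0,1\}^j$. Since $\operatorname{tr}\Gamma\le j$, this Hessian has at least $j/2$ negative eigenvalues.

We apply Lemma 3.2 with $\ell=2n+5$, starting from $c=0$. It gives a continuous $c(t)$ with $\Psi(t,c(t))\le m/8+1$, all but at most $2n+5\le m/200$ of whose coordinates are $\pm1$. If $b$ is bad at $t$, then $w_b(t)=1$, and therefore
$$\langle b,c(t)\rangle\le\tfrac34m+2<0.99m.\tag{5}$$

*Step 3: minimizers are sparse.* For $\mu\in\Delta_m$ let
$$J_t(\mu)=\frac1r\Big\|\sum_s(\mu_s-\lambda_s(t))g_s(t)\Big\|+\langle c(t),\mu\rangle .$$
Suppose that a minimizer $\mu$ has fewer than $m/200$ zeros. Let $b_s=c_s(t)$ when $\mu_s>0$ and $|c_s(t)|=1$, and let $b_s=0$ otherwise. Then $b\in\Sigma$ and $\langle b,c(t)\rangle\ge0.99m$.

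For $y$ as in (4) and small $h>0$, the vector $\mu-hy$ lies in $\Delta_m$. The inequality $J_t(\mu-hy)\ge J_t(\mu)$ and the triangle inequality give (4). So $b$ is bad, contradicting (5). Hence every minimizer has at most $0.995m$ non-zero entries.

*Step 4: a continuous minimizer.* For $0<\eta\le1/2$, the function $J_t(\mu)+\eta\|\mu\|_2^2$ has a unique minimizer $\mu^\eta(t)$, which is therefore continuous in $t$. Comparison with $\lambda(t)$ shows that the network with weights $\mu^\eta(t)$ is within $(2+\eta)r$ of the original one.

Fix $0<\zeta\le1/(4m)$ with $4m\zeta R\le r/2$. For small $\eta$ and all $t$, at most $0.995m$ entries of $\mu^\eta(t)$ exceed $\zeta$. Otherwise, a limit along a sequence $\eta\to0$ would be a minimizer of some $J_t$ contradicting Step 3. Lemma 3.3 now gives a family of width at most $0.995m+n\le0.996m$, with total error at most $3r$. ∎

### 3.4 Proof of Theorem 3.1

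Take $C_2$ to be an integer, and let $m=\max(C_2+1,1400)\,n$. For a continuous $\rho:T\to\Delta_N$, consider the infimum of the uniform distances from $G\rho$ to families of width $m$. If $T$ is a point, allow only the neurons $g_1,\dots,g_N$. Let $\epsilon^*$ be the supremum of this infimum over all $\rho$. It is finite, since $\epsilon^*\le2R$.

Given $\rho$, take $\nu$ and $\rho'$ from Proposition 3.4. By Lemma 3.3, $G\nu$ is within $r$ of a family of width $m$. By the definition of $\epsilon^*$, $G\rho'$ is within $\epsilon^*+r$ of another one. The average of these two families has width $2m$. Since $0.996^{200}<1/2$, at most $200$ applications of Proposition 3.5 bring its width down to $m$ or less. Adding the errors gives
$$\epsilon^*\le C_1r+\tfrac12r+\tfrac12(\epsilon^*+r)+600r .$$
Hence $\epsilon^*\le2(C_1+601)r$, and the theorem follows. ∎

## 4 Shallow Networks are Optimal Function Approximators

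We now compare networks with each type of competitor. The letter $C$ denotes absolute integer constants.

### 4.1 Continuous approximators

**Theorem 4.1.** Let $K\subset\mathcal B$ be compact, and let $(a,\mathcal M)$ be a continuous approximator of $K$ with $n$ parameters and error less than $\epsilon$. Then there is a family $\mathcal N$ of width $Cn$, on a cube containing $a(K)$, such that
$$\|f-\mathcal N(a(f))\|\le2\epsilon+Cr_n\qquad\text{for all }f\in K.$$
In particular, for all $m,n\ge1$,
$$S_{Cn}(\mathcal B)\le C\,E_n(\mathcal B)\qquad\text{and}\qquad E_{(p+1)m}(\mathcal B)\le S_m(\mathcal B).$$

*Proof.* After rescaling, $a(K)\subset T=[0,1]^n$. Let $\epsilon'<\epsilon$ be the error of the approximator, and put $\zeta=(\epsilon-\epsilon')/2$. If $a(f)=a(f')$, then $\|f-f'\|\le2\epsilon'$. By compactness, there is $\delta>0$ such that $|a(f)-a(f')|\le\delta$ implies $\|f-f'\|\le2\epsilon'+\zeta$.

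Take a finite partition of unity $(\chi_j)$ on $T$ whose supports have diameter at most $\delta$. If $\operatorname{supp}\chi_j$ contains a point $a(f_j)$ with $f_j\in K$, let $h_j$ be a network within $\zeta$ of $f_j$. Otherwise let $h_j$ be any network. Then
$$\Big\|f-\sum_j\chi_j(a(f))\,h_j\Big\|\le2\epsilon'+2\zeta\qquad\text{for all }f\in K.$$
The map $t\mapsto\sum_j\chi_j(t)h_j$ has the form $G\rho(t)$ for finitely many neurons. Theorem 3.1 with $r=r_n+\zeta/C$ proves the first claim. For $K=\mathcal B$ we then use $r_n\le E_n(\mathcal B)$ from Lemma 2.2. ∎

In particular, consider a deep network with $n$ continuously selected weights, of any depth and with any activations. On $\mathcal B$, it cannot outperform one hidden layer of width $Cn$ by more than an absolute factor.

**Remark 4.2.** The term $2\epsilon$ cannot be dropped. Let $g$ map $[0,1]$ continuously onto the unit sphere of Euclidean space $\mathbb R^N$. Maurey's lemma gives $r_{2n}\le P_n\le n^{-1/2}$. However, the Borsuk–Ulam theorem gives $S_m(\mathcal B)\ge E_{2m}(\mathcal B)=1$ whenever $2m<N$.

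### 4.2 Discontinuous approximators

Without the continuity requirement, the Radon width alone governs pruning.

**Theorem 4.3.** For all $n\ge1$,
$$r_{2n}\le P_n\qquad\text{and}\qquad P_{Cn}\le C\,r_n .$$
Consequently $P_{Cn}\le Ce_n$. If $\mathcal B=-\mathcal B$, then also $P_{Cn}\le Cb_n$.

*Proof.* The bound $P_{Cn}\le Cr_n$ is Theorem 3.1 for a point, with $r$ decreasing to $r_n$. The other claims follow from Lemma 2.2. ∎

Geometrically, the approximate Radon and Carathéodory properties of a compact set are equivalent, with absolute constants, in every normed space.

Against a continuous competitor, pruning admits explicit constants. The proof adapts Alon's necklace splitting argument [1].

**Theorem 4.4.** For all $n\ge1$, we have $P_{n+1}\le2E_n(\mathcal B)$.

The width $n+1$ is sharp, as a simplex in $\mathbb R^n$ shows.

*Proof.* Let $(a,\mathcal M)$ have error $\epsilon$ on $\mathcal B$, and let $f=G\lambda$ with $\lambda\in\Delta_N$. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $\lambda_i$. Take a prime $q>N$ and put $L=(n+1)(q-1)$.

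Let $Y$ be the join of $L+1$ copies of $\mathbb Z_q$. It is $(L-1)$-connected. A point of $Y$ describes a division of $[0,1]$ into $L+1$ consecutive intervals, where each interval of positive length has a label in $\mathbb Z_q$. Let $\mu^j_i$ be the length of the part of $I_i$ with label $j$. At most $N+L$ of these numbers are non-zero. Define
$$A_j=\|\mu^j\|_1\cdot\Big(1,\ a\big(G\mu^j/\|\mu^j\|_1\big)\Big)\in\mathbb R^{n+1},$$
with $A_j=0$ if $\mu^j=0$. These maps are continuous on $Y$, since $a$ is bounded.

Suppose that $A_1,\dots,A_q$ are never all equal. Subtracting their mean and normalizing gives a $\mathbb Z_q$-equivariant map from $Y$ to a sphere of dimension $L-1$, on which $\mathbb Z_q$ acts freely. This contradicts Dold's theorem [8]: there is no equivariant map from a $k$-connected $\mathbb Z_q$-complex to a free one of dimension at most $k$.

So at some point of $Y$, every $\mu^j$ has mass $1/q$ and the networks $f_j=qG\mu^j$ all have the same parameters $a(f_j)$. They are within $2\epsilon$ of each other, and hence of their average $f$. One of them has at most $(N+L)/q<n+2$ neurons. ∎

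### 4.3 Korobov functions

Let $\Omega=[0,1]^d$. Let $K$ be the uniform closure of the smooth functions that vanish on $\partial\Omega$ and satisfy $\|\partial_1^2\cdots\partial_d^2f\|_{L^1}\le1$. This is the closure of the unit ball of the Korobov space $X^{2,1}(\Omega)$, normed by its highest derivative. We measure errors in $L^q(\Omega)$, for any $1\le q\le\infty$.

We use the deep architecture of [5]: a ReLU layer, followed by product subnetworks with a non-linear $\mathcal C^2$ activation. By a result of Lin, Tegmark and Rolnick (see [5, Proposition 4.2]), such a subnetwork approximates the product on $[0,1]^d$ to any accuracy with $\lceil\log_2d\rceil$ layers and at most $8d$ neurons.

**Corollary 4.5.** Suppose that a continuous approximator with $n$ parameters has error less than $\epsilon$ on $K$. Then networks of depth $\lceil\log_2d\rceil+1$, with at most $Cdn$ neurons and $Cdn$ training parameters depending continuously on the target, approximate $K$ within $C\epsilon$.

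*Proof.* For $x,\tau\in[0,1]$ let $\phi_\tau(x)=((1-\tau)x)_+-(x-\tau)_+$. This hat function is the Green's function of $-\partial^2$ with zero boundary values. Put $g(u,\tau)(x)=u\prod_j\phi_{\tau_j}(x_j)$ on $\Theta=[-1,1]\times\Omega$. A smooth $f$ that vanishes on $\partial\Omega$ satisfies
$$f=(-1)^d\int_\Omega g(1,\tau)\,\partial_1^2\cdots\partial_d^2f(\tau)\,d\tau,$$
so $K\subset\mathcal B$. Integrating $g(\pm1,\tau)$ against smooth probability densities that concentrate at a point gives the reverse inclusion.

Theorem 4.1 now provides $Cn$ products of hat functions. Each hat function uses two ReLU neurons. We replace each product by a fixed subnetwork of accuracy $\epsilon$. This adds at most $\epsilon$ to the error, because the outer weights have $\ell^1$ norm at most $1$. ∎

## 5 Conclusion and Discussion

We have shown that, on their variation ball, shallow networks match every continuous approximator and every finite encoding, up to absolute constants. This answers the two optimality questions of [5] for variation balls, including the Korobov ball with an integrable mixed derivative. We do not claim the same for arbitrary classes. On a smaller class $K$, such as the ball of $X^{2,\infty}$ studied in [5], Theorem 4.1 gives optimality only when $r_n=O(E_n(K))$.

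Three questions remain. First, the constant in Theorem 4.1 is large, and Theorem 4.4 suggests that a much smaller one may suffice. Second, our selections have no quantitative modulus of continuity. It would be interesting to know when a Lipschitz approximator, in the sense of [6], can be replaced by a network with a comparable Lipschitz constant. Finally, we compress a single layer. An analogue for norm-bounded deep networks would require the neurons of each layer to share the neurons of the previous one.

## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 3.2

We first select a direction of negative curvature continuously.

**Lemma A.1.** Let $T'\subset\mathbb R^n$ be compact. Let $A(t)$, $t\in T'$, be a continuous family of symmetric $j\times j$ matrices, each with at least $n+1$ negative eigenvalues. Then there is a continuous unit vector field $v$ on $T'$ with $v^\top Av<0$.

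*Proof.* By compactness, the $(n+1)$-st smallest eigenvalue is at most $-3\delta$ for some $\delta>0$. The Weierstrass theorem gives a symmetric polynomial matrix $B$ with $A\preceq B\preceq A+2\delta\,\mathrm{Id}$ on $T'$. Let $U\supset T'$ be the semialgebraic set on which $B$ has at least $n+1$ negative eigenvalues.

The negative part $B_-=(\sqrt{B^2}-B)/2$ is continuous and semialgebraic. The set $\{(t,w)\in U\times\mathbb R^j:B_-(t)w=0\}$ has dimension at most $n+(j-n-1)<j$. Hence its projection to $\mathbb R^j$ misses some $w$. The field $v=B_-w/\|B_-w\|_2$ lies in the negative spectral subspace of $B$, so $v^\top Av\le v^\top Bv<0$. ∎

*Proof of Lemma 3.2.* We treat the faces of dimension greater than $\ell$ one at a time, in order of decreasing dimension. When $F$ is treated, the current map $c$ avoids the relative interiors of all larger faces, so $c^{-1}(F^\circ)$ is open in $T$.

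Let $T_F=c^{-1}(F)$, which we may assume non-empty. Fix $\zeta'>0$. Call a continuous map $c':T_F\to F$ *admissible* if it agrees with $c$ on $c^{-1}(\partial F)$ and
$$\Psi(t,c'(t))<\Psi(t,c(t))+\zeta'\qquad\text{on }T_F.$$
It suffices to find admissible maps whose values are arbitrarily close to $\partial F$. Indeed, radial projection from a fixed point of $F^\circ$ then gives a map into $\partial F$, at a further cost of at most $\zeta'$ by uniform continuity. This map glues continuously with $c$ outside $T_F$. As there are finitely many faces, a small $\zeta'$ proves the lemma.

Let $\Lambda=-\sum_i\log l_i$, where $l_i\ge0$ are the affine inequalities defining the facets of $F$. Its Hessian is positive definite on $F^\circ$, and it is $+\infty$ on $\partial F$. Put
$$\omega=\sup_{c'\text{ admissible}}\ \min_{t\in T_F}\Lambda(c'(t)).$$
We must show that $\omega=\infty$. Suppose not. Then $Z=\{\Lambda\le\omega+2\}$ is a compact subset of $F^\circ$. All derivatives below are taken along $F$. We make three choices.

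1. Choose $\kappa>0$ such that, on $T\times Z$, the matrix $\nabla^2\Psi+\kappa\,\mathrm{Id}$ has at least $n+3$ negative eigenvalues and $\nabla^2\Lambda\succeq\kappa\,\mathrm{Id}$.
2. Choose $h>0$ such that every step $y$ of length at most $h$ from $Z$ stays in $F^\circ$, with second-order Taylor remainders at most $\kappa\|y\|_2^2/4$ in absolute value for both $\Psi$ and $\Lambda$.
3. Choose an admissible $c'$ with $\min_t\Lambda(c'(t))>\omega-\kappa h^2/8$.

Let $T'=\{t\in T_F:c'(t)\in Z\}$ and $L>0$. Evaluate the matrix
$$A(t)=\nabla^2\Psi+\kappa\,\mathrm{Id}+L\big(\nabla\Psi\,\nabla\Psi^\top+\nabla\Lambda\,\nabla\Lambda^\top\big)$$
at $(t,c'(t))$ for $t\in T'$. The last term has rank at most two, so $A(t)$ has at least $n+1$ negative eigenvalues. The field $v$ of Lemma A.1 satisfies $v^\top\nabla^2\Psi\,v<-\kappa$. Moreover, $\langle\nabla\Psi,v\rangle$ and $\langle\nabla\Lambda,v\rangle$ are $O(L^{-1/2})$, uniformly on $T'$.

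Put $\chi=\min\big(1,(\omega+2-\Lambda(c'))_+\big)$. Let $c''=c'+h\chi v$ on $T'$ and $c''=c'$ elsewhere. This map is continuous, and Taylor's formula gives
$$\Psi(t,c'')\le\Psi(t,c')+O(L^{-1/2}),\qquad\Lambda(c'')\ge\Lambda(c')+\tfrac14\kappa h^2\chi^2-O(L^{-1/2}).$$
Since $T_F$ is compact, $c''$ is admissible for large $L$. Where $\chi=1$, we have $\Lambda(c'')\ge\omega+\kappa h^2/8-O(L^{-1/2})$. Where $\chi<1$, we have $\Lambda(c'')\ge\omega+1-O(L^{-1/2})$. For large $L$ this contradicts the definition of $\omega$. ∎

### A.2 Proof of Lemma 3.3

Let $\lambda'(t)\in\Delta_N$ be the normalization of the vector with entries $(\lambda_i(t)-2\zeta)_+$. Then $\|\lambda'-\lambda\|_1\le4N\zeta$. It therefore suffices to represent $\sum_i\lambda_i'g(\theta_i)$ exactly by a family of width $q=m+n$. If $T$ is a point, we discard the neurons of weight zero and are done.

Otherwise, triangulate $T$ so that each $\lambda_i$ varies by less than $\zeta$ on each simplex. Let $T_i$ be the union of the closed simplices on which $\lambda_i$ exceeds $2\zeta$ somewhere. Then $\lambda_i'$ vanishes outside $T_i$, and $\lambda_i>\zeta$ on $T_i$. So each point of $T$ lies in at most $m$ of the subcomplexes $T_i$.

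We construct continuous maps $p_i:T_i\to\Delta_q$ such that $p_i(t)$ and $p_j(t)$ have disjoint supports whenever $i\ne j$ and both are defined. The vector $p_i(t)$ distributes neuron $i$ among the $q$ available positions. We proceed by induction on the dimension of a simplex $\sigma$. At most $m$ indices satisfy $\sigma\subset T_i$, and their maps are already defined on $\partial\sigma$. Together they map $\partial\sigma$ into the space of Theorem 2.4, which is $(n-1)$-connected. Since $\dim\sigma\le n$, they extend over $\sigma$.

Let $p_i'$ be the normalization of the vector with entries $(p_{i,s}-\frac1{2q})_+$. For each position $s$, the compact sets
$$T_{i,s}=\Big\{t\in T_i:p_{i,s}(t)\ge\frac1{2q}\Big\},\qquad i=1,\dots,N,$$
are pairwise disjoint. Choose a partition of unity $(\chi_{i,s})_i$ on $T$ with $\chi_{i,s}=1$ on $T_{i,s}$. Define
$$\tilde\lambda_s=\sum_i\lambda_i'\,p_{i,s}',\qquad\tilde\theta_s=\sum_i\chi_{i,s}\,\theta_i,$$
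where $\lambda_i'p_{i,s}'$ is extended by zero outside $T_i$. These functions are continuous, $\tilde\lambda\in\Delta_q$, and $\tilde\theta_s\in\Theta$ by convexity. Whenever $\lambda_i'p_{i,s}'>0$, we have $t\in T_{i,s}$ and so $\tilde\theta_s=\theta_i$. Therefore $\sum_s\tilde\lambda_s\,g(\tilde\theta_s)=\sum_i\lambda_i'\,g(\theta_i)$. ∎
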